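# ROBUST DISPERSION AND THE DELETION OF VARIABLES

Claude

*Autonomous unpublished manuscript*

Section 1 asks whether robust dispersion functionals, which cannot be equivariant under singular linear maps, can satisfy one of the two corresponding matrix inequalities. The first ("decreasing") says that deleting variables never enlarges a robust Mahalanobis distance. The second ("increasing") is the reverse matrix inequality. Section 2 shows that either one, together with Fisher consistency, excludes Fréchet differentiability at the normal model. Section 3 gives locally Lipschitz, high breakdown functionals of both kinds for distributions with mass less than $1/2$ on every hyperplane through the origin. In Section 4 the best Lipschitz constant at the normal model, in Davies's strip metric and over dimensions up to $k$, is found to lie between $k-3$ and $30k$. Without the inequalities it is bounded. Section 5 treats strip neighbourhoods of the normal model with a fixed radius less than $1/2$. There the least maximum bias, on a logarithmic scale, has order between $k/\log k$ and $k$ in the increasing case, but between $\log k/\log\log k$ and $\log k$ in the decreasing case.

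*AMS subject classifications.* 62F35, 62H12, 62J20.

*Key words and phrases.* Leverage, dispersion functional, singular equivariance, maximum bias, Lipschitz continuity, stable distribution.

## 1. Introduction and discussion.

1.1. *Contents.* In least squares regression the leverage of an observation cannot fall when a regressor is added [see Chatterjee and Hadi (1988)]. Robust diagnostics replace the matrix of second moments by a high breakdown dispersion functional [Rousseeuw and van Zomeren (1990), Davies (1993)]. We ask whether the monotonicity of leverage can survive this replacement, and what it costs.

Subsection 1.2 makes the question precise, subsection 1.3 states the answer and subsection 1.4 discusses earlier work. Section 2 identifies two properties that have to be given up. The constructions are in Section 3. Sections 4 and 5 contain the lower bounds, which are the main part of the paper.

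1.2. *One-sided equivariance.* A *system* $T$ assigns nonnegative definite $k\times k$ matrices $T(Q)$ to distributions $Q$ on $\mathbb R^k$, for $k=1,2,\dots$. Its domain is assumed to contain every distribution with a density and to be closed under surjective linear maps. Write $Q^L$ for the image of $Q$ under $L$. We call $T$ *decreasing* if

$$LT(Q)L^T\le T(Q^L)\quad\text{for all surjective linear }L:\mathbb R^k\to\mathbb R^m, \tag{1.1}$$

in the usual order of symmetric matrices. We call it *increasing* if the reverse inequality always holds, and *monotone* in either case. The names describe what happens to the dispersion of given variables when further variables are included. Applying the inequality to $L$ and $L^{-1}$ shows that a monotone system is equivariant under nonsingular linear maps.

For positive definite values, (1.1) is equivalent to

$$(Lx)^TT(Q^L)^{-1}(Lx)\le x^TT(Q)^{-1}x\quad\text{for all }x. \tag{1.2}$$

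Indeed, both say that $T(Q^L)^{-1/2}LT(Q)^{1/2}$ has norm at most 1. Thus the decreasing systems are exactly those with monotone leverage. For an increasing system, the projection of the ellipsoid $\{x^TT(Q)^{-1}x\le1\}$ contains the ellipsoid computed from the retained variables.

Davies (1993, subsection 6.1) observed that equality for singular maps is an unreasonable demand. For example, it forces a globally defined functional to vanish at the normal distribution. Our question is whether half of this demand can be met.

1.3. *Bias and dimension.* We use the linearly invariant pseudometric $d$ of Davies (1993, Section 3), which we call the strip metric. The distance $d(Q,Q')$ is the infimum of those $\eta>0$ such that

$$Q(|\theta^Tx|\le s)\le Q'(|\theta^Tx|\le se^\eta)+\eta\quad\text{for all }\theta\text{ and }s\ge0,$$

and such that the same holds with $Q$ and $Q'$ interchanged. Matrices are compared by

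$$\rho(S,S')=\inf\{t\ge0:e^{-t}S\le S'\le e^tS\}.$$

Let $N_\Sigma$ be the centred normal distribution with nonsingular covariance matrix $\Sigma$. The maximum bias in dimensions up to $k$ and the Lipschitz constant at the normal model are

$$b_k(T,\varepsilon)=\sup\rho(T(Q),\Sigma),\qquad \Lambda_k(T)=\limsup_{\varepsilon\downarrow0}\frac{b_k(T,\varepsilon)}{\varepsilon}.$$

The supremum is over all $m\le k$, all $\Sigma$ and all $Q$ on $\mathbb R^m$ in the domain of $T$ with $d(Q,N_\Sigma)\le\varepsilon$. Hence $\exp(b_k)$ is the factor by which a squared robust distance can be wrong.

Without monotonicity both quantities can be bounded independently of $k$, for every $\varepsilon<1/2$. With it they cannot. For the decreasing systems, and also for the increasing ones, we prove

$$k-3\le\inf_T\Lambda_k(T)\le30k. \tag{1.3}$$

At a fixed radius the two classes behave very differently. For $0<\varepsilon<1/2$ and $k\ge8$,

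$$c\,\varepsilon\,\frac{k}{\log k}\le\inf_{T\text{ increasing}}b_k(T,\varepsilon)\le C(\varepsilon)\,k, \tag{1.4}$$

$$c\,\varepsilon\,\frac{\log k}{\log\log k}\le\inf_{T\text{ decreasing}}b_k(T,\varepsilon)\le\log k+C(\varepsilon), \tag{1.5}$$

where $c>0$ is an absolute constant. Monotone leverage can therefore be had with distances distorted by a factor polynomial in $k$, but not by a bounded factor. The reverse inequality costs an almost exponential factor.

The lower bounds assume nothing beyond monotonicity. The upper bounds come from explicit systems, which do not depend on $\varepsilon$ or on the largest dimension considered. These are Fisher consistent, that is, $T(N_\Sigma)=\Sigma$, and have breakdown point $1/2$ at distributions with a density.

The order in (1.3) is exact. We do not close the logarithmic gaps in (1.4) and (1.5), nor do we determine the dependence on $\varepsilon$ in (1.5). The lower bounds concern strip neighbourhoods and make no assertion about the smaller gross error neighbourhoods.

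1.4. *Earlier work.* Equivariance under singular maps was studied for location by Obenchain (1971). For dispersion, Dudley (2006, Theorem 5) proved that singular affine equivariance on samples leaves only multiples of the covariance matrix. Virta (2018, revised version) characterizes the covariance matrix in the same way among functionals that are Wasserstein continuous at normal distributions. These results concern equality in (1.1). The inequality itself is familiar for the inverse Fisher information matrix [see Zamir (1998)], but that functional has infinite bias on every strip neighbourhood. We have found no treatment of the bias which either inequality entails.

Dimension-free bias bounds are known for the projection estimators of Maronna, Stahel and Yohai (1992) and for the depth estimator of Chen, Gao and Ren (2018). He and Simpson (1993) showed that another structural demand, local linearity, can force the contamination sensitivity to grow with the dimension. Their bounds do not yield ours, since our functionals need not be locally linear.

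Section 3 borrows the fitting of a quadratic form to projected scales from Maronna, Stahel and Yohai, the smooth scales from Davies, and the outlyingness weights from Stahel (1981) and Donoho (1982). Lemma 4.1 absorbs a small perturbation into a positive background, a device known from the theory of zonoids [Schneider (1975)]. Section 5 uses the classical link between stable laws and subspaces of $L_p$ [Bretagnolle, Dacunha-Castelle and Krivine (1966)].

1.5. *Notation.* The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive constants, which are absolute unless a dependence is indicated. We put

$$\Delta(Q)=\sup_{|\theta|=1}Q(\theta^Tx=0),\qquad\mathcal D=\{Q:\Delta(Q)<1/2\}.$$

The class $\mathcal D$ is closed under surjective linear maps, and $|\Delta(Q)-\Delta(Q')|\le d(Q,Q')$.

Two consequences of the definition of $d$ will be used. If $h:[0,\infty)\to[0,1]$ is continuous and nondecreasing and $d(Q,Q')\le\eta$, then integration of tail probabilities gives

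$$\int h(|\theta^Tx|)\,dQ'\le\int h(e^\eta|\theta^Tx|)\,dQ+\eta. \tag{1.6}$$

Next, suppose that for every $\theta\ne0$ the law of $\theta^Tx$ under $Q$ is within Kolmogorov distance $\delta$ of $N(0,V(\theta))$, where $|\log(V(\theta)/\theta^T\Sigma\theta)|\le D$. Then

$$d(Q,N_\Sigma)\le2\delta+D/2. \tag{1.7}$$

## 2. Two obstructions.

2.1. *Differentiability.* Davies asked for Fréchet differentiability and settled for local Lipschitz continuity. For monotone systems this concession is forced. We call $T$ Fréchet differentiable at a standard normal distribution $N$ if

$$T(Q)-T(N)=\int\psi\,dQ+o(d(Q,N))$$

for a bounded measurable function $\psi$ with $\int\psi\,dN=0$.

THEOREM 2.1. *A Fisher consistent monotone system cannot be Fréchet differentiable at the standard normal distributions of both $\mathbb R$ and $\mathbb R^2$.*

PROOF. Suppose it is, with functions $\psi_1$ and $\psi_2$. Fix a unit vector $\theta\in\mathbb R^2$. Apply monotonicity with $L=\theta^T$ to $(1-\varepsilon)N+\varepsilon H$, where $H$ has a density, and let $\varepsilon\downarrow0$. The integral of

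$$\psi_1(\theta^Tx)-\theta^T\psi_2(x)\theta$$

is then nonnegative for all such $H$, or nonpositive for all of them. Its normal expectation is 0, so the function vanishes almost everywhere. Computing the trace of $\psi_2$ in two orthonormal bases gives

$$\psi_1(x_1)+\psi_1(x_2)=\psi_1\Big(\frac{x_1+x_2}{\sqrt2}\Big)+\psi_1\Big(\frac{x_1-x_2}{\sqrt2}\Big)\quad\text{a.e.}$$

Multiply by the $n$th Hermite polynomial in $x_1$, $n\ge1$, and take normal expectations. The Hermite coefficients of $\psi_1$ satisfy $c_n=2^{1-n/2}c_n$. Hence $\psi_1$ is almost everywhere a multiple of $x^2-1$, and being bounded it vanishes. This contradicts $T(N(0,1+t))=1+t$, since $d(N(0,1+t),N(0,1))=O(|t|)$. □

2.2. *Global definability.* Davies also required a positive definite value at every $Q$ with $\Delta(Q)<1$. For decreasing systems this is incompatible with a positive breakdown point.

THEOREM 2.2. *Let $0<\alpha<1$, and let $T$ be a decreasing system which is bounded on the distributions $(1-\alpha)N(0,1)+\alpha N(0,s)$, $s\ge1$. If $T$ is defined at*

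$$Q=(1-\alpha)N(0,\operatorname{diag}(1,0))+\alpha N(0,I_2),$$

*for which $\Delta(Q)=1-\alpha$, then $T(Q)$ is singular.*

PROOF. For $\theta=(t,1)^T$ the variable $\theta^Tx/t$ has distribution $(1-\alpha)N(0,1)+\alpha N(0,1+t^{-2})$. By (1.1), $\theta^TT(Q)\theta=O(t^2)$. Now let $t\to0$. □

As we want breakdown point $1/2$ at the normal model, we work on $\mathcal D$.

## 3. Monotone systems with a high breakdown point.

3.1. *A preliminary functional.* Let $\chi(u)=1-\exp(-3u^2/2)$. For $Q\in\mathcal D$ and $\theta\ne0$ define $\gamma(Q,\theta)>0$ by

$$\int\chi\big(\theta^Tx/\gamma(Q,\theta)\big)\,dQ=\tfrac12 .$$

The solution is unique. It is continuous and homogeneous in $\theta$, and $\gamma(Q^L,\theta)=\gamma(Q,L^T\theta)$.

For a standard normal $Z$ we have $E\chi(Z/s)=1-(1+3/s^2)^{-1/2}$. It follows from (1.6) that $d(Q,N_\Sigma)\le\varepsilon<1/2$ implies

$$\Big|\log\frac{\gamma(Q,\theta)^2}{\theta^T\Sigma\theta}\Big|\le\beta(\varepsilon):=2\varepsilon+\max_\pm\Big|\log\frac{(1/2\pm\varepsilon)^{-2}-1}{3}\Big|. \tag{3.1}$$

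Note that $\beta(\varepsilon)=22\varepsilon/3+O(\varepsilon^2)$. The next lemma is the analogue of Lemma 6.1 of Davies (1993).

LEMMA 3.1. *Let $Q\in\mathcal D$. Uniformly over unit vectors $\theta$, the function $\log\gamma(\cdot,\theta)$ is bounded on each ball about $Q$ of radius $\eta<1/2-\Delta(Q)$, and it is Lipschitz on some ball about $Q$.*

PROOF. Put $F(Q,\theta,\tau)=\int\chi(e^{-\tau}\theta^Tx)\,dQ$. This decreases in $\tau$ from a limit of at least $1-\Delta(Q)$ to 0. By compactness of the sphere there is a $\tau_0$ with

$$F(Q,\theta,-\tau_0)>\tfrac12+\eta,\qquad F(Q,\theta,\tau_0)<\tfrac12-\eta$$

for all unit $\theta$. By (1.6), $|\log\gamma|\le\tau_0+\eta$ on the ball.

Next, $u\chi'(u)=2(\chi(u)-\chi_1(u))$, where $\chi_1(u)=1-(1+3u^2/2)e^{-3u^2/2}$. Both $\chi$ and $\chi_1$ are admissible in (1.6), and both are Lipschitz in $\log u$. Hence $F$ and $\partial F/\partial\tau$ are Lipschitz in the distribution, uniformly in $\theta$ and $\tau$. At $Q$ the derivative is bounded away from 0 for $|\theta|=1$ and $|\tau|\le\tau_0+1$. The same is therefore true near $Q$, and the root of $F=1/2$ is Lipschitz there. □

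For positive definite $S$ put

$$e(Q,S)=\sup_{\theta\ne0}\Big|\log\frac{\gamma(Q,\theta)^2}{\theta^TS\theta}\Big|,\qquad r(Q)=\min_Se(Q,S).$$

We have

$$|e(Q,S)-e(Q,S')|\le\rho(S,S')\le e(Q,S)+e(Q,S'). \tag{3.2}$$

Since closed $\rho$-balls are compact, the minimum exists. If $r(Q)=0$, let $S(Q)$ be the unique minimizer. Otherwise let

$$S(Q)=\frac{\int S\,w(S)\,dS}{\int w(S)\,dS},\qquad w(S)=\big(2r(Q)-e(Q,S)\big)_+,$$

where $dS$ is Lebesgue measure on the positive definite matrices.

LEMMA 3.2. *The functional $S$ is linearly equivariant, and $S$ and $r$ are locally Lipschitz on $\mathcal D$. Moreover $e(Q,S(Q))\le2r(Q)$, and $b_k(S,\varepsilon)\le3\beta(\varepsilon)$ for all $k$ and all $\varepsilon<1/2$.*

PROOF. Equivariance holds because $S\mapsto LSL^T$ has constant Jacobian. The set $\{S:e(Q,S)\le2r(Q)\}$ is convex, so it contains $S(Q)$. The bias bound now follows from (3.1) and (3.2).

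For the Lipschitz property take $Q,Q'$ and put $\delta=2\sup_\theta|\log\gamma(Q,\theta)-\log\gamma(Q',\theta)|$. With primes referring to $Q'$, we have $|r-r'|\le\delta$ and $|w-w'|\le3\delta$. By Lemma 3.1 it suffices to prove $\rho(S(Q),S(Q'))\le C(k,R)\delta$ when $r\le R$.

If $\delta\ge r/12$, then (3.2) gives the bound $2r+2r'+\delta\le51\delta$. Otherwise use equivariance to make $I$ a minimizer for $Q$. Both weights vanish outside the $\rho$-ball of radius $4r$ about $I$, and $w'\ge r/4$ on the ball of radius $r/2$. The ratio of the volumes of these balls is at most $C(k,R)$, and the larger has diameter at most $C(R)r$ in operator norm. The identity

$$S(Q')-S(Q)=\frac{\int(S-S(Q))(w'-w)\,dS}{\int w'\,dS}$$

gives the required bound. □

3.2. *Lipschitz systems.* For $Q\in\mathcal D$ on $\mathbb R^k$ define

$$T^\pm(Q)=\exp\big(\pm4(k-1)r(Q)\big)\,S(Q).$$

THEOREM 3.1. *The system $T^+$ is increasing and $T^-$ is decreasing. Both are Fisher consistent and locally Lipschitz on $\mathcal D$, and their breakdown point at $Q$ is at least $1/2-\Delta(Q)$. For $\varepsilon<1/2$,*

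$$b_k(T^\pm,\varepsilon)\le(4k-1)\beta(\varepsilon),\qquad\Lambda_k(T^\pm)\le30k.$$

PROOF. For nonsingular $L$ there is equality in (1.1). Let $L$ map onto $\mathbb R^m$ with $m<k$, and write $r=r(Q)$, $r'=r(Q^L)$. Since $e(Q^L,LSL^T)\le e(Q,S)$ for every $S$, we have $r'\le r$. By (3.2),

$$\rho\big(LS(Q)L^T,S(Q^L)\big)\le2r+2r'\le4r.$$

Consequently

$$LT^-(Q)L^T\le e^{-4(k-2)r}S(Q^L)\le e^{-4(m-1)r'}S(Q^L)=T^-(Q^L).$$

The argument for $T^+$ is the same.

By Lemma 3.1, $r$ and $\rho(S(\cdot),I)$ are bounded on each ball of radius less than $1/2-\Delta(Q)$. The eigenvalues of $T^\pm$ therefore stay away from 0 and $\infty$ on such a ball, which is the claim about breakdown. The remaining claims follow from Lemma 3.2, because $r\le\beta(\varepsilon)$ within distance $\varepsilon$ of a normal distribution. □

3.3. *A decreasing system with logarithmic bias.* Let

$$O(Q,x)=\sup_{\theta\ne0}\frac{|\theta^Tx|}{\gamma(Q,\theta)},\qquad U(Q)=\int\frac{xx^T}{\max\{1,O(Q,x)^2\}}\,dQ .$$

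This is a Stahel–Donoho functional with the normalization omitted. Clearly $\theta^TU(Q)\theta\le\gamma(Q,\theta)^2$. Since $O(Q^L,Lx)\le O(Q,x)$, the system $U$ is decreasing. It is not Fisher consistent, and we repair this by setting

$$T^*(Q)=\lambda e^{2r(Q)}S(Q)+\tfrac12(1-\lambda)U(Q),\qquad\lambda=\exp(-8(k-1)r(Q)).$$

THEOREM 3.2. *The system $T^*$ on $\mathcal D$ is decreasing and Fisher consistent, and its breakdown point at $Q$ is at least $1/2-\Delta(Q)$. For $\varepsilon<1/2$,*

$$b_k(T^*,\varepsilon)\le\min\{8k\beta(\varepsilon),\ \log k+C(\varepsilon)\}.$$

PROOF. The quadratic form of $e^{2r}S(Q)$ lies between $\gamma^2$ and $e^{4r}\gamma^2$. Let $L$ map onto $\mathbb R^m$ with $m<k$, and let $\lambda'$ belong to $Q^L$. As in the last proof, $\lambda e^{8r}\le\lambda'$. Take $\theta$ with $\gamma(Q^L,\theta)=1$ and put $u=\theta^TU(Q^L)\theta/2\le1/2$. For $z\ge1$ we have $z-u\le z^2(1-u)$. Hence

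$$\theta^TLT^*(Q)L^T\theta\le u+\lambda(e^{4r}-u)\le u+\lambda'(1-u)\le\theta^TT^*(Q^L)\theta .$$

So $T^*$ is decreasing. In dimension one it equals $\gamma^2$, and therefore in every dimension

$$\lambda\gamma(Q,\theta)^2\le\theta^TT^*(Q)\theta\le\gamma(Q,\theta)^2 .$$

This proves all claims except the logarithmic bound. Since $T^*\ge U/2$, it remains to show that $d(Q,N_I)\le\varepsilon$ implies $U(Q)\ge c(\varepsilon)I/k$.

Put $\eta=(1-2\varepsilon)/3$. For some $s=s(\varepsilon)>0$ and all unit $\theta$ we have $Q(|\theta^Tx|\le s)\le\varepsilon+\eta$. Now apply (1.6) with $h(u)=1-\exp(-u^2/(2Mk))$ and average over a standard normal vector $\theta$. This gives

$$\int\Big(1-\Big(1+\frac{|x|^2}{Mk}\Big)^{-1/2}\Big)\,dQ\le\varepsilon+\frac{e^{2\varepsilon}}{2M}.$$

For large $M=M(\varepsilon)$, Markov's inequality yields $Q(|x|^2>M^2k)\le\varepsilon+\eta$. Thus for each unit $\theta$ the set where $|\theta^Tx|>s$ and $|x|^2\le M^2k$ has mass at least $\eta$. On this set $O(Q,x)^2\le e^{\beta(\varepsilon)}M^2k$ by (3.1). The claim follows. □

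## 4. The Lipschitz constant at the normal model.

4.1. *A perturbation of the normal distribution.* Fix $k\ge2$ and let

$$g(u)=\frac{4u_1^2(u_2^2+\dots+u_k^2)}{|u|^2},\qquad g(0)=0 .$$

Then $0\le g(u)\le\min\{|u|^2,4u_1^2\}$. We want a random vector whose projections are almost normal with variances $|u|^2+tg(u)$, although this is not a quadratic form. A small Cauchy component makes it possible.

LEMMA 4.1. *Given $\kappa>0$, for all sufficiently small $|t|$ there is a random vector $W$ in $\mathbb R^k$ with a density and with characteristic function*

$$\phi(u)=e^{-|u|^2/2}\big(1-\kappa|t|-tg(u)/2\big)+\kappa|t|e^{-|u|}.$$

*For every $u$, the law of $u^TW$ is within total variation distance $\kappa|t|+Ct^2$ of $N(0,|u|^2+tg(u))$.*

PROOF. Let $h$ be the inverse Fourier transform of $g(u)e^{-|u|^2/2}$. It is real, as $g$ is even. A smooth dyadic partition of unity writes $g(u)e^{-|u|^2/2}$ as a Schwartz function plus $\sum_{j\ge0}G_j$. Here $G_j$ is supported where $|u|$ has order $2^{-j}$, and by the homogeneity of $g$ its derivatives of order $n$ are $O(2^{j(n-2)})$. Integration by parts bounds the transform of $G_j$ by $C(k)2^{-j(k+2)}(1+2^{-j}|x|)^{-k-3}$. Summing over $j$,

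$$|h(x)|\le C(k)(1+|x|)^{-k-2}.$$

The inverse transform of $\phi$ is

$$(1-\kappa|t|)\varphi_k-\tfrac t2h+\kappa|t|f_k,$$

where $\varphi_k$ is the standard normal density and $f_k\ge c(k)(1+|x|)^{-k-1}$ is the spherical Cauchy density. Outside a ball whose radius depends only on $k$ and $\kappa$, the third term dominates the second. Inside it the first term does so when $|t|$ is small. The sum is thus nonnegative, and it is a probability density because $\phi$ is continuous and $\phi(0)=1$.

By homogeneity we may take $|u|=1$ in the last claim. The density of $u^TW$ is then $(1-\kappa|t|)\varphi_1+\tfrac12tg(u)\varphi_1''+\kappa|t|f_1$. The density of $N(0,1+s)$ is $\varphi_1+\tfrac12s\varphi_1''+O(s^2)$ in $L_1$, and the claim follows. □

4.2. *The lower bound.* We construct a chain of distributions, one in each dimension, each the image of the next. Symmetry passes the value of $T$ along the chain. Meanwhile the scale of the projections drifts by the same amount at each step, and its departures from a quadratic form do not accumulate.

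THEOREM 4.1. *Every monotone system satisfies $\Lambda_k(T)\ge k-3$.*

PROOF. We may suppose that $k\ge4$ and $\Lambda_k(T)<\infty$. With $e_1,\dots,e_k$ the standard basis, define unit vectors

$$v_k=e_k,\qquad v_j=(e_j+v_{j+1})/\sqrt2\quad(j<k).$$

For $1\le i<k$ let $W^{(i)}$ be a random vector in $\mathbb R^k$ with characteristic function $\phi(\theta_i,\dots,\theta_k,0,\dots,0)$. Working downwards from $j=k-1$, put

$$Z_j=v_{j+1}^T\sum_{j<i<k}\big(W^{(i)}+Y_ie_i\big),$$

and let $Y_j$ have the distribution of $Z_j$. All the $W^{(i)}$ and $Y_i$ are taken independent, and $Y_{k-1}=0$. Define

$$X=\sum_{1\le i<k}\big(W^{(i)}+Y_ie_i\big),\qquad X^{(j)}=(X_1,\dots,X_{j-1},v_j^TX).$$

These vectors have densities. We have $X^{(k)}=X$ and $X^{(1)}=Z_0$, and $X^{(j)}$ arises from $X^{(j+1)}$ on replacing the last two coordinates by their sum divided by $\sqrt2$.

Consider the characteristic function of $X^{(j+1)}$, and call its last two arguments $s$ and $s'$. The summands with $i<j$ contribute factors which depend on these only through $s^2+s'^2$. The factor from $W^{(j)}$ depends only on $s^2+s'^2$ and $s^2s'^2$. The remaining summands contribute $\psi(s)\psi(s')$, where $\psi$ is the characteristic function of $Z_j$, an even function. The law of $X^{(j+1)}$ is therefore invariant under interchange and sign changes of its last two coordinates.

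Let $\tau_j$ be the last diagonal entry of $T$ at the law of $X^{(j)}$. By equivariance, the last $2\times2$ diagonal block at the law of $X^{(j+1)}$ is $\tau_{j+1}I_2$. Monotonicity thus compares $\tau_{j+1}$ with $\tau_j$, and we obtain

$$\tau_k\le\tau_1\ \text{ if }T\text{ is decreasing},\qquad\tau_k\ge\tau_1\ \text{ if }T\text{ is increasing}. \tag{4.1}$$

We now compare the two ends of the chain with normal distributions. Each of $Z_j$ and $\theta^TX$ is distributed as a sum $\sum u_n^TW_n$, where the $W_n$ are independent copies of $W$ whose number is bounded in terms of $k$. Call $\sum(|u_n|^2+tg(u_n))$ the nominal variance. By Lemma 4.1 the sum is within total variation distance

$$\delta=C(k)(\kappa|t|+t^2)$$

of the centred normal distribution with this variance.

Let $y_j$ be the nominal variance of $Z_j$. From $Z_{j-1}=v_j^TW^{(j)}+(Y_j+Z_j)/\sqrt2$ we get $y_{j-1}=1+t+y_j$. Hence $y_j=(k-1-j)(1+t)$. The nominal variance of $\theta^TX$ is consequently

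$$V(\theta)=\sum_{l=1}^k\big(k-1+t(k-1-l)_+\big)\theta_l^2+t\sum_{i<k}g(\theta_i,\dots,\theta_k,0,\dots,0).$$

The last sum lies between 0 and $4|\theta|^2$, whatever the value of $k$. If $\Sigma$ is diagonal with entries $\Sigma_{ll}=k-1+2t+t(k-1-l)_+$, then $|V(\theta)-\theta^T\Sigma\theta|\le2|t||\theta|^2$. By (1.7), the law of $X$ is within strip distance

$$\frac{|t|}{k-1}+2\delta+O(t^2)$$

of $N_\Sigma$, and the law of $X^{(1)}$ is within $2\delta$ of $N(0,y_0)$. On the other hand,

$$\log\frac{\Sigma_{kk}}{y_0}=-\frac{k-3}{k-1}\,t+O(t^2).$$

Choose $t<0$ if $T$ is decreasing and $t>0$ if it is increasing. In either case (4.1) gives

$$\frac{k-3}{k-1}|t|+O(t^2)\le\Big|\log\frac{\tau_k}{\Sigma_{kk}}\Big|+\Big|\log\frac{\tau_1}{y_0}\Big|.$$

Divide by $|t|$ and let $t\to0$. The result is

$$\frac{k-3}{k-1}\le\Lambda_k(T)\Big(\frac1{k-1}+4C(k)\kappa\Big).$$

Since $\kappa>0$ was arbitrary, the theorem follows. □

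Theorems 3.1 and 4.1 together prove (1.3).

## 5. Neighbourhoods of fixed radius.

5.1. *Stable distributions.* In Section 4 the radius had to be small in terms of $k$. At a fixed radius we use stable distributions instead. Let $3/2\le p<2$ and put

$$a=2/p-1\in(0,1/3].$$

Let $\xi$ have characteristic function $\exp(-|u|^p/2)$. If a norm has the form $\|\theta\|^p=\sum_i|\theta^Tx_i|^p$ for finitely many vectors $x_i$, then $\exp(-\|\theta\|^p/2)$ is the characteristic function of $\sum_i\xi_ix_i$, where the $\xi_i$ are independent copies of $\xi$. We call this the stable law of the norm. It has a density.

LEMMA 5.1. *If $|\log(\|\theta\|^2/\theta^T\Sigma\theta)|\le D$ for all $\theta\ne0$, the stable law $Q$ of the norm satisfies $d(Q,N_\Sigma)\le D/2+Ca$.*

PROOF. Under $Q$ the variable $\theta^Tx$ is distributed as $\|\theta\|\xi$. By Fourier inversion, the Kolmogorov distance of the law of $\xi$ from $N(0,1)$ is at most

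$$\frac1\pi\int_0^\infty\big|e^{-u^p/2}-e^{-u^2/2}\big|\,\frac{du}u .$$

Differentiation with respect to $p$ bounds this by $Ca$. Now use (1.7). □

5.2. *Increasing systems.* Here independent coordinates suffice.

THEOREM 5.1. *For every increasing system, $k\ge2$ and $0<\varepsilon<1/2$,*

$$b_k(T,\varepsilon)\ge c\,\varepsilon k/\log k .$$

PROOF. Let $R_j$ be the law of $(\xi_1,\dots,\xi_j)$. By symmetry $T(R_j)=t_jI$. Replacing the last two coordinates by $2^{-1/p}$ times their sum carries $R_{j+1}$ to $R_j$. As $T$ is increasing, $t_j\le2^{-a}t_{j+1}$, and so

$$t_k\ge2^{(k-1)a}t_1. \tag{5.1}$$

The norm belonging to $R_j$ is that of $\ell_p^j$, and it satisfies $|\theta|^2\le\|\theta\|^2\le j^a|\theta|^2$. Take $a=c\varepsilon/\log k$ with $c$ small. By Lemma 5.1, $R_1$ and $R_k$ are within distance $\varepsilon$ of standard normal distributions. Hence (5.1) gives $2b_k(T,\varepsilon)\ge(k-1)a\log2$. □

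EXAMPLE 5.1. The proof of (5.1) is also valid for $p=1$. An increasing system must therefore assign to each of $k$ independent Cauchy variables at least $2^{k-1}$ times the dispersion that it assigns to one of them alone. This is a one-sided counterpart of Davies's remark that singular equivariance forces the value 0 at the Cauchy distribution.

5.3. *Decreasing systems.* Suppose that a distribution is invariant under sign changes of several blocks of coordinates. A decreasing system is then block diagonal there, and each block is bounded by the value at its marginal. We arrange for this to happen at every level of a hierarchy. The sign changes at lower levels will preserve only the marginals, and this leaves the whole distribution free to be close to an elongated normal one.

Divide the coordinates of $\mathbb R^{8^j}$ into consecutive groups of $8^l$, called $l$-blocks, for $0\le l\le j$. Define random vectors $A_j$ and $B_j$ in $\mathbb R^{8^j}$ as follows, starting from $A_0=1$. For $j\ge1$ choose uniformly an ordered pair of distinct $(j-1)$-blocks, and take independent copies $A,A'$ of $A_{j-1}$. The vector $A_j$ has $A$ and $A'$ in the chosen blocks, and $B_j$ has $A$ and $-A'$ there. Both vanish elsewhere. Thus $A_j$ has $2^j$ entries equal to 1, and the entries of $B_j$ sum to 0.

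For $1\le t\le j$ let $B_{t,j}$ be the vector in $\mathbb R^{8^j}$ whose $t$-blocks are $\sigma_1B_t,\sigma_2B_t,\dots$, where the $\sigma_i$ are independent random signs. Put

$$\|\theta\|_j^p=2^jE|\theta^TA_j|^p+\sum_{t=1}^j2^tE|\theta^TB_{t,j}|^p. \tag{5.2}$$

Lemma 5.3 will show that this is a norm. Let $Q_j$ be its stable law, so that $Q_0$ is the law of $\xi$.

LEMMA 5.2. *For $j\ge1$, every $(j-1)$-block has marginal distribution $Q_{j-1}$ under $Q_j$. Changing the sign of any such block leaves $Q_j$ unchanged.*

PROOF. Let $\theta$ equal $\theta'$ on one block and vanish elsewhere. This block is chosen with probability $1/4$. The terms of (5.2) involving $A_j$ and $B_{j,j}$ therefore contribute $2^{j-2}E|\theta'^TA_{j-1}|^p$ each. The other terms are those of $\|\theta'\|_{j-1}^p$. Hence $\|\theta\|_j=\|\theta'\|_{j-1}$.

For general $\theta$, the terms involving $A_j$ and $B_{j,j}$ add up to $2^{j+1}E|\sigma\theta_i^TA+\sigma'\theta_{i'}^TA'|^p$. Here $\theta_i,\theta_{i'}$ are the chosen blocks of $\theta$, and $\sigma,\sigma'$ are independent random signs. This expression is unaffected by sign changes of blocks, and so is each term with $t<j$. □

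LEMMA 5.3. *Let $n\ge1$ and $v=8^{-n/2}(1,\dots,1)^T\in\mathbb R^{8^n}$. There is a positive definite $\Sigma$ such that $v^T\Sigma v=2^{na}$ and*

$$\Big|\log\frac{\|\theta\|_n^2}{\theta^T\Sigma\theta}\Big|\le Ca\log(n+1)\quad\text{for all }\theta\ne0 .$$

PROOF. Set

$$f_0=2^{n/p}\theta^TA_n,\qquad f_t=2^{t/p}\theta^TB_{t,n}\quad(1\le t\le n),\qquad M_q=\Big(\sum_{t=0}^nE|f_t|^q\Big)^{1/q}.$$

Then $M_p=\|\theta\|_n$, and we define $\Sigma$ by $\theta^T\Sigma\theta=M_2^2$. For $\theta=v$ we have $f_0=2^{na/2}$ and $f_t=0$ for $t\ge1$. This gives $v^T\Sigma v=2^{na}$. The main step is to prove

$$M_{5/2}\le C(n+1)M_2. \tag{5.3}$$

Let $P_l$ be the orthogonal projection onto the vectors which are constant on $l$-blocks, and let $D_l=P_{l-1}-P_l$. We work first in $\mathbb R^{8^t}$, with $Y=A_t$ or $Y=B_t$.

The law of $Y$ is invariant under all permutations of coordinates which carry blocks to blocks. An entry of $EYY^T$ thus depends only on the size of the smallest block containing its two indices. It follows that $EYY^T$ is a linear combination of $P_0,\dots,P_t$, and hence of the mutually orthogonal projections $D_1,\dots,D_t,P_t$.

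For $l<t$ the vector $Y$ has $2^{t-l}$ nonzero $l$-blocks, each with sum $\pm2^l$. Hence $|P_lY|^2=2^{t-2l}$. For $1\le l\le t$ and $s=t-l$ this gives

$$2^t|D_lY|^2\le2^t|P_{l-1}Y|^2=4^{s+1},$$

with equality if $Y=B_t$ and $l=t$. The range of $D_l$ has dimension $7\cdot8^s$. For $u$ in this range, the variable $\zeta=2^{t/2}u^TY$ therefore satisfies

$$|\zeta|\le2^{s+1}|u|,\qquad E\zeta^2\le\tfrac47\,2^{-s}|u|^2. \tag{5.4}$$

The second relation is an equality if $Y=B_t$ and $l=t$. Combining the two relations,

$$\big(E|\zeta|^{5/2}\big)^{2/5}\le2^{-s/5}|u|. \tag{5.5}$$

Return to $\mathbb R^{8^n}$. Put $w_l=2^{la/2}$ for $l\le n$, $w_{n+1}=w_n$ and $D_{n+1}=P_n$, so that $\theta=\sum_{l=1}^{n+1}D_l\theta$. The equality case of (5.4), summed over the $t$-blocks, gives $Ef_t^2\ge\frac47w_t^2|D_t\theta|^2$ for $t\ge1$. Also $Ef_0^2\ge w_n^2|P_n\theta|^2$. Thus

$$M_2^2\ge\tfrac47\sum_{l=1}^{n+1}w_l^2|D_l\theta|^2. \tag{5.6}$$

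In particular $\Sigma$ is positive definite.

Now consider the contribution of $D_l\theta$ to $f_t$ for $t\ge1$. It vanishes if $l>t$, because the entries of $B_t$ sum to 0. If $l\le t$ it has the form $w_t\sum_i\sigma_i\zeta_i$, where $\zeta_i$ is the variable in (5.5) with $u$ the $i$th $t$-block of $D_l\theta$. By the inequalities of Khintchine and Minkowski, its $L_{5/2}$ norm is at most

$$Cw_t\Big(\sum_i\big(E|\zeta_i|^{5/2}\big)^{4/5}\Big)^{1/2}\le Cw_t2^{-(t-l)/5}|D_l\theta|\le Cw_l|D_l\theta|,$$

since $a/2\le1/5$. The last bound also holds for the contribution to $f_0$. This follows from (5.5) if $l\le n$, and for $l=n+1$ the contribution has modulus $w_n|P_n\theta|$. Sum over $l$ and use the Cauchy–Schwarz inequality and (5.6). Each $f_t$ then has $L_{5/2}$ norm at most $C(n+1)^{1/2}M_2$, which proves (5.3).

The $M_q$ are the $L_q$ norms of one function on a space of total mass $n+1$. Since $1/p-1/2=a/2$ and $1/2-2/5=1/10$, Hölder's inequality gives

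$$M_p\le(n+1)^{a/2}M_2,\qquad M_2^{1+5a}\le M_p\,M_{5/2}^{5a}.$$

With (5.3), the second inequality yields $M_p\ge(C(n+1))^{-5a}M_2$. This completes the proof. □

THEOREM 5.2. *For every decreasing system, $k\ge8$ and $0<\varepsilon<1/2$,*

$$b_k(T,\varepsilon)\ge c\,\varepsilon\log k/\log\log k .$$

PROOF. Let $n=\lfloor\log_8k\rfloor$ and $a=c\varepsilon/\log(n+1)$ with $c$ small. By Lemmas 5.1 and 5.3,

$$d(Q_0,N(0,1))\le\varepsilon,\qquad d(Q_n,N_\Sigma)\le\varepsilon .$$

By Lemma 5.2 and equivariance, $T(Q_j)$ is block diagonal with eight blocks. By (1.1) each block is at most $T(Q_{j-1})$. Induction gives $T(Q_n)\le T(Q_0)I$, where $T(Q_0)$ is a number. Writing $b=b_k(T,\varepsilon)$, we obtain

$$e^{-b}2^{na}=e^{-b}v^T\Sigma v\le v^TT(Q_n)v\le T(Q_0)\le e^b.$$

Hence $b\ge\frac12na\log2$, as required. □

Theorems 3.1 and 5.1 prove (1.4), and Theorems 3.2 and 5.2 prove (1.5).

## REFERENCES

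BRETAGNOLLE, J., DACUNHA-CASTELLE, D. and KRIVINE, J.-L. (1966). Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré Sect. B* **2** 231–259.

CHATTERJEE, S. and HADI, A. S. (1988). *Sensitivity Analysis in Linear Regression.* Wiley, New York.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DAVIES, P. L. (1993). Aspects of robust linear regression. *Ann. Statist.* **21** 1843–1899.

DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Harvard Univ.

DUDLEY, R. M. (2006). Some facts about functionals of location and scatter. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 207–219.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

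MARONNA, R. A., STAHEL, W. A. and YOHAI, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. *J. Multivariate Anal.* **42** 141–161.

OBENCHAIN, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* **42** 1569–1578.

ROUSSEEUW, P. J. and VAN ZOMEREN, B. C. (1990). Unmasking multivariate outliers and leverage points. *J. Amer. Statist. Assoc.* **85** 633–651.

SCHNEIDER, R. (1975). Zonoids whose polars are zonoids. *Proc. Amer. Math. Soc.* **50** 365–368.

STAHEL, W. A. (1981). Robuste Schätzungen: Infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen. Ph.D. dissertation, ETH Zürich.

VIRTA, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

ZAMIR, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory* **44** 1246–1250.
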